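# Divergence of Gradient Descent for ReLU Networks: Mechanism, Growth Rate and Remedy

Claude

*Autonomous unpublished manuscript*

**Abstract.** General convergence theorems for gradient descent on ReLU networks assume that the iterates stay bounded. For a shallow network with scalar output, finite data and the squared loss, a minimizer always exists, and one might expect small steps to justify the assumption.

We show that they do not. At any depth, a bounded run whose steps $\eta_k$ decrease to zero with $\sum\eta_k^2=\infty$ must accumulate at a point that is stationary for a frozen activation pattern. Minimizers that hold a kink on a data point generally lack this property. Near every nondegenerate such minimizer of a two-layer network we prove the growth law $\|\theta_k\|^4\asymp1+\sum_{l<k}\eta_l^2$, valid until the edge of stability is reached. Thus the schedule $\eta/\sqrt{k+1}$ sends the weights to infinity, however small $\eta$ is. A small constant step $\eta$ raises the sharpness to $(2-\varepsilon)/\eta$ in $\Theta(\eta^{-4})$ iterations. This occurs at global minimizers for every width. It also occurs, with probability tending to one exponentially in the dimension, when one neuron is fitted to a large Gaussian sample with centered labels. Rescaling the neurons after each step removes the divergence.

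## 1. Introduction

Networks with rectified linear unit (ReLU) activations are trained by gradient descent, although their loss is neither convex nor differentiable. A general theory covers this situation: if the steps vanish at a suitable rate, every limit point of the iterates is critical in a generalized sense [4, 5, 9]. These theorems assume that the iterates remain bounded. Whether ReLU networks meet the assumption has remained open even for one hidden layer. Its role is discussed in [12], and a continuous-time version of the question is posed in [11].

For small steps, the failures of boundedness that we know of come from a minimum at infinity. This is the case for exponential-type losses on separable data [18], and for the discontinuous target function of Gallon, Jentzen and Lindner [12]. That obstruction disappears for a two-layer network with scalar output, finite data and the squared loss, because the minimum is then attained [17].

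There is also evidence in favor of boundedness. Gradient flow preserves the balance between consecutive layers [10]. For definable losses with locally Lipschitz gradient, Josz [13] showed that bounded gradient flow implies convergence of gradient descent with small steps. It is therefore natural to ask:

*Do sufficiently small steps keep gradient descent on a shallow ReLU network bounded, at least when it starts near a global minimizer?*

The answer is no, and three data points show why. Fit $a\max\{ut+b,0\}$ to
$$(t,y)=(0,-2),\quad(1,4),\quad(2,3).$$
The regression line of the last two points is $5-t$, which activates the first point. The regression line of all three is $\frac52t-\frac56$, which does not. Neither activation pattern is consistent with its own least squares fit, and the best network, $2\max\{t,0\}$, has its kink exactly at $t=0$.

Gradient flow comes to rest on this kink. Gradient descent steps back and forth across it. Each step increases $u^2+b^2-a^2$ by an amount of order $\eta_k^2a^2$, while $au$ stays near $2$. This suggests that $u^4$ grows like $\sum\eta_k^2$, and we shall prove that it does.

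The closest earlier work is that of Josz and Lai [14]. They give conditions under which the constant-step subgradient method leaves a fixed neighborhood of a non-isolated local minimum, with an application to a ReLU network. Their conclusion is local instability, whereas we follow the iterates to infinity or to the edge of stability. Several other ingredients are known. Discrete steps break the balance law at second order [10, 15], and persistent oscillation can cause a slow drift along a manifold of minimizers [2]. Nondifferentiable minima of ReLU networks are studied in [16], and persistent switching of activations in [19].

We prove the following.

- At any depth, gradient descent with small steps that are not square summable leaves every compact set containing no stationary point of a frozen activation pattern (Theorem 3.1).
- Near any nondegenerate two-layer minimizer with a kink on a data point, the squared norm and the sharpness both grow like $(1+\sum_{l<k}\eta_l^2)^{1/2}$ (Theorem 3.3). For $\eta_k=\eta(k+1)^{-\alpha}$ with $\alpha\ge\frac14$, the iterates are bounded if and only if $\alpha>\frac12$. For $\alpha<\frac14$ they reach the edge of stability (Corollary 3.4).
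- Restoring the balance of each neuron after each step gives convergence (Proposition 4.1).
- The divergence affects global minimizers at every width (Proposition 5.1), and Gaussian data without a warm start (Theorem 5.2).

All results concern full-batch gradient descent. For constant steps we rule out any bound that is uniform in the step size, but we do not determine what happens after the edge of stability is reached.

Section 2 sets up the problem and Section 3 states the main results. Section 4 gives the remedy and Section 5 the examples. The longer proofs are in the appendices.

## 2. Model Problem

Let $\phi(z)=\max\{z,0\}$. Given data $(x_i,y_i)\in\mathbb R^d\times\mathbb R$, $1\le i\le n$, consider
$$f(x;\theta)=\sum_{j=1}^ma_j\phi(w_j\cdot x),\qquad \mathcal L(\theta)=\frac1{2n}\sum_{i=1}^nr_i^2,\qquad r_i=f(x_i;\theta)-y_i .$$
Biases are included by giving the inputs a constant coordinate. Vector norms are Euclidean. A gradient step of size $\eta$ is
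$$a_j^+=a_j-\eta\,w_j\cdot g_j,\qquad w_j^+=w_j-\eta\,a_jg_j,\qquad g_j=\frac1n\sum_ir_i\mathbf 1_{w_j\cdot x_i>0}\,x_i. \tag{2.1}$$
A *schedule* is a nonincreasing sequence of positive steps $\eta_0,\eta_1,\dots$. We write $\theta_k$ for the iterates and put
$$Q_k=\sum_{l<k}\eta_l^2,\qquad R_k=(1+Q_k)^{1/2}.$$

An *activation pattern* $S$ assigns a gate, $0$ or $1$, to each pair of a hidden neuron and a data point. Replacing each $\phi(z)$ by the gate times $z$ turns $\mathcal L$ into a polynomial $\mathcal L_S$. The pattern is *compatible* with $\theta$ if positive preactivations have gate $1$ and negative ones have gate $0$. This is a closed condition on $\theta$, and it implies $\mathcal L_S(\theta)=\mathcal L(\theta)$.

Gradient descent uses $\nabla\mathcal L_S(\theta)$ for the compatible pattern in which zero preactivations have gate $0$. The *sharpness* $\lambda(\theta)$ is the largest eigenvalue of $\nabla^2\mathcal L_S(\theta)$ for the same pattern. These definitions apply at any depth.

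**Definition 2.1.** A point $\theta$ is *pattern-stationary* if $\nabla\mathcal L_S(\theta)=0$ for some pattern $S$ compatible with $\theta$.

Pattern-stationary points form a closed set. For two layers and nonzero outer weights, the condition says that the products $a_jw_j$ solve the linear least squares problem of a compatible pattern. Ainsworth and Shin [1] described such points in the univariate case by local regression lines, and we use the same least squares description in Appendix C.

The *imbalance* of neuron $j$ is $D_j=\|w_j\|^2-a_j^2$. Gradient flow conserves it [10]. In a discrete step, expanding (2.1) gives
$$D_j^+=D_j+\eta^2\big(a_j^2\|g_j\|^2-(w_j\cdot g_j)^2\big). \tag{2.2}$$

## 3. Gradient Descent Analysis

### 3.1. Escape from Compact Sets

The first result holds for fully connected ReLU networks of any depth and width, with or without biases, whose last layer is linear.

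**Theorem 3.1.** *Let $\mathcal C$ be a compact set of parameters containing no pattern-stationary point. There are $\eta_*,Q_*>0$ such that, for every schedule with $\eta_0\le\eta_*$,*
$$\theta_0,\dots,\theta_{k-1}\in\mathcal C\quad\Longrightarrow\quad Q_k\le Q_*.$$
*Consequently, if $\eta_k\to0$ and $\sum\eta_k^2=\infty$, every bounded run has a pattern-stationary limit point.*

*Proof.* See Appendix A. ∎

The reason is an asymmetry between the layers. The loss is smooth in the last layer, so that part of the gradient becomes small on average. The hidden-layer gradients may remain large and merely alternate in direction. An identity like (2.2) converts the difference into growth of the weights.

### 3.2. Growth Rate and the Edge of Stability

We return to two layers. Let $\theta^*$ have all $a_j^*$ and $w_j^*$ nonzero, and let $r^*$ be its residual. Define
$$I_j=\{i:w_j^*\cdot x_i>0\},\qquad Z_j=\{i:w_j^*\cdot x_i=0\},\qquad F_j=\{x_i:i\in Z_j\}^\perp .$$
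Neuron $j$ is *pinned* if $Z_j\ne\emptyset$.

**Definition 3.2.** The point $\theta^*$ is a *regular pinned minimum* if the following conditions hold.

1. Some neuron is pinned, and for each $j$ the inputs $x_i$, $i\in Z_j$, are linearly independent.
2. We have $a_j^*r_i^*>0$ for $i\in Z_j$, and there are $s_{ij}\in(0,1)$ with
$$\sum_{i\in I_j}r_i^*x_i+\sum_{i\in Z_j}s_{ij}r_i^*x_i=0\qquad\text{for all }j.$$
3. The linear map $A:F_1\times\dots\times F_m\to\mathbb R^n$, $(Av)_i=\sum_{j:\,i\in I_j}v_j\cdot x_i$, is injective.

These are the usual conditions of independent constraints, strict complementarity and second-order sufficiency, taken modulo rescaling of the neurons. They survive small perturbations of the inputs and labels, because the spaces $F_j$, the least squares solution on their product, and the numbers $s_{ij}$ vary continuously. The three-point example satisfies them with $r^*=(2,-2,1)$ and $s=\frac12$.

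By conditions 1 and 2, such a point is not pattern-stationary. Appendix B shows that it is a local minimizer, and that gradient flow started nearby stays bounded.

Fix $\varepsilon\in(0,1)$. Following the terminology of [6], we say that a run reaches the *edge of stability* at time
$$K=\inf\{k:\eta_k\lambda(\theta_k)>2-\varepsilon\}\in\{0,1,\dots,\infty\}.$$

**Theorem 3.3.** *Let $\theta^*$ be a regular pinned minimum. There are a neighborhood $\mathcal N$ of $\theta^*$ and constants $M,\eta_*>0$ such that, for every $\theta_0\in\mathcal N$, every schedule with $\eta_0\le\eta_*$, and every finite $k\le K$,*
$$M^{-1}R_k\le\|\theta_k\|^2\le MR_k,\qquad M^{-1}R_k\le\lambda(\theta_k)\le MR_k, \tag{3.1}$$
*and $\mathcal L(\theta_k)\le\mathcal L(\theta^*)+\varepsilon$. If $K=\infty$, $\eta_k\to0$ and $\sum\eta_k=\infty$, then $a_jw_j\to a_j^*w_j^*$ for all $j$.*

*Proof.* See Appendix B. ∎

The proof also locates the growth. Every pinned neuron has $\|w_j\|^2\asymp a_j^{-2}\asymp R_k$, and all other neurons stay bounded.

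**Corollary 3.4.** *Suppose that (3.1) holds up to time $K$ for all schedules with small $\eta_0$. Let $\eta_k=\eta(k+1)^{-\alpha}$ with $0\le\alpha\le1$ and $\eta$ sufficiently small.*

1. *If $\alpha>\frac12$, the iterates are bounded.*
2. *If $\frac14\le\alpha\le\frac12$, then $K=\infty$ and $\|\theta_k\|\to\infty$. As $k\to\infty$, $\|\theta_k\|^4\asymp\eta^2\log k$ for $\alpha=\frac12$, and $\|\theta_k\|^4\asymp\eta^2k^{1-2\alpha}$ for $\alpha<\frac12$.*
3. *If $\alpha<\frac14$, then $K<\infty$. For a constant step, $K\asymp\eta^{-4}$ and $\|\theta_K\|\asymp\eta^{-1/2}$.*

*Proof.* For $\alpha\ge\frac14$ we have $Q_k\le2\eta^2\sqrt k$, so $\eta_k^2R_k^2\le\eta^2+2\eta^4$. If $K$ were finite, (3.1) would give $\eta_K\lambda(\theta_K)\le1$ for small $\eta$, a contradiction. Hence (3.1) holds for all $k$, which gives the first two claims.

For $\alpha<\frac14$ we have $\eta_kR_k\to\infty$, so (3.1) forces $K<\infty$. For a constant step it gives $M\eta R_K>1$ and $\eta R_{K-1}\le2M$, where $R_k^2=1+\eta^2k$. ∎

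In the setting of Theorem 3.3, the second case means that the network function converges while its weights diverge. In the third case the sharpening is caused by the discretization, since the gradient flow from the same point has bounded sharpness. This differs from analyses such as [7], which assume that the sharpness increases along the negative gradient.

## 4. Avoidance of Divergence

The drift takes place along the rescalings $(a_j,w_j)\mapsto(a_j/\tau,\tau w_j)$, $\tau>0$, which leave the network function unchanged. It can therefore be undone at no cost in the loss. In *rebalanced gradient descent*, each step (2.1) is followed by the unique rescaling of each neuron that returns $D_j$ to its initial value. Normalizing neurons is a familiar device; see, for example, [11].

**Proposition 4.1.** *Start sufficiently near a regular pinned minimum $\theta^*$, with $\eta_0$ sufficiently small. Then rebalanced gradient descent is bounded for every schedule. If $\eta_k\to0$ and $\sum\eta_k=\infty$, it converges to a rescaling of $\theta^*$.*

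*Proof.* See the end of Appendix B. ∎

## 5. Examples

### 5.1. Global Minimizers at Every Width

**Proposition 5.1.** *For every $m\ge1$ there are labels for the inputs $(t,1)$, $t=1,\dots,5m$, such that every global minimizer of the width-$m$ network is a regular pinned minimum. For these data and any schedule with $\eta_k\to0$ and $\sum\eta_k^2=\infty$, every run whose loss tends to the minimum is unbounded.*

*Proof.* Put $p_j=5j-2$ and $f^*(t)=\sum_j\phi(t-p_j)$. Let $r^*$ consist of $m$ copies of $\delta(1,-2,2,-2,1)$ with $\delta>0$ small, and set $y=f^*-r^*$. Each block of $r^*$ is orthogonal to affine functions. Direct substitution verifies Definition 3.2 with $s_{ij}=\frac12$.

Let $f$ be a network whose loss is at most that of $f^*$. Then $\|f-f^*\|\le2\|r^*\|$ on the data, so the second difference of $f$ at each $p_j$ is positive. Each interval $(p_j-1,p_j+1)$ must therefore contain the kink of a neuron with positive outer weight. This uses all $m$ neurons, so $f$ is convex.

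Now $r^*\cdot f$ is $\delta$ times the sum of the second differences of $f$ at the points $p_j\pm1$. Thus $r^*\cdot f\ge0=r^*\cdot f^*$, and
$$\|f-y\|^2\ge\|r^*\|^2+\|f-f^*\|^2.$$
Hence $f=f^*$ on the data. The second differences place the kinks at the points $p_j$, each with slope change $1$. Since $f(1)=0$, every neuron is active to the right of its kink. So the global minimizers are exactly the rescalings and permutations of the given representation of $f^*$.

None of them is pattern-stationary, and the last claim follows from Theorem 3.1. ∎

### 5.2. Gaussian Data

The next example uses random data and needs no warm start. Fix $d\ge2$ and $\sigma>0$. Let $x_i\sim N(0,I_d)$ and $\zeta_i\sim N(0,1)$ be independent, and let
$$y_i=\phi(\mathbf e_1\cdot x_i)-\frac1{\sqrt{2\pi}}+\sigma\zeta_i ,$$
where $\mathbf e_1$ is the first coordinate vector. These are noisy outputs of one ReLU, centered to have mean zero. We fit $a\phi(w\cdot x)$.

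**Theorem 5.2.** *Fix $\varepsilon\in(0,1)$ and any $\theta_0=(a_0,w_0)$ with $a_0>0$ and $w_0\cdot\mathbf e_1>0$. With probability at least*
$$1-(1-1/\pi)^{d-1}-o(1)\qquad(n\to\infty),$$
*there are $M,\eta_*>0$, depending on the sample, such that (3.1) holds for every schedule with $\eta_0\le\eta_*$ and every finite $k\le K$. In particular, Corollary 3.4 applies.*

*Proof.* See Appendix C. ∎

A standard Gaussian initialization satisfies the hypothesis with probability $\frac14$. The proof uses the centering of the labels, and gives no probability bound without it.

## 6. Conclusion

Small steps do not justify the boundedness assumption for gradient descent on ReLU networks. Near a regular pinned minimum, the weights grow like the fourth root of the accumulated squared steps for as long as the iteration remains below the edge of stability. This happens on open sets of data and initializations where the gradient flow is bounded, and rebalancing prevents it. The behavior beyond the edge of stability, and the effect of minibatch noise, are left open.

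## Appendix A. Proof of Theorem 3.1

Let the network have $\ell$ layers. By compactness, $\|\nabla\mathcal L_S(\theta)\|\ge\mu>0$ for all $\theta\in\mathcal C$ and all compatible $S$. The gradient with respect to the last layer is continuous and is the same for all compatible patterns. Let $T(\theta)$ be its squared norm.

Take $\eta_0\le1$, set $\beta=\mu^2/(2\ell)$, and suppose $\theta_0,\dots,\theta_{k-1}\in\mathcal C$. Constants $C$ depend only on $\mathcal C$, the architecture and the data.

**Step 1: approximate descent.** We use the standard passage to a differential inclusion [3, 4]. Put $t_l=\sum_{i<l}\eta_i$. Let $\bar\theta$ and $\underline\theta$ be the piecewise linear and piecewise constant interpolants of the points $(t_l,\theta_l)$. We claim that, if $\eta_*$ is small enough, then for every $[t,t+1]\subset[0,t_k]$,
$$\int_t^{t+1}T(\underline\theta)\le\mathcal L(\bar\theta(t))-\mathcal L(\bar\theta(t+1))+\beta. \tag{A.1}$$

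Otherwise there is a sequence of violating pieces, shifted to $[0,1]$, whose steps tend to zero. The linear interpolants are uniformly Lipschitz. Along a subsequence, both interpolants converge uniformly to a Lipschitz curve $\gamma$. We may also assume that the indicator of the times at which each pattern $S$ is used converges weak-$*$ to a function $\chi_S\ge0$. Then
$$\sum_S\chi_S=1,\qquad\gamma'=-\sum_S\chi_S\nabla\mathcal L_S(\gamma).$$

Since compatibility is a closed condition, $\chi_S=0$ almost everywhere on the set where $S$ is incompatible with $\gamma$. On the complement, the Lipschitz functions $\mathcal L\circ\gamma$ and $\mathcal L_S\circ\gamma$ agree, so their derivatives agree almost everywhere there. Therefore
$$(\mathcal L\circ\gamma)'=\sum_S\chi_S\nabla\mathcal L_S(\gamma)\cdot\gamma'=-\|\gamma'\|^2\le-T(\gamma).$$
Integrating over $[0,1]$ contradicts the violation of (A.1).

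**Step 2: the last layer.** Adding (A.1) over unit intervals gives $\sum_{l<k'}\eta_l(T(\theta_l)-\beta)\le C$ for all $k'\le k$. Since the steps are nonincreasing, summation by parts yields
$$\sum_{l<k}\eta_l^2T(\theta_l)\le C+\beta Q_k .$$

**Step 3: the other layers.** Let $\theta^{(h)}$ collect the weights and biases of layer $h$, and let $W^{(h)}$ be its weights alone. Let $G^{(h)}$ be the gradient with respect to $\theta^{(h)}$, and put $X_h=\sum_{l<k}\eta_l^2\|G_l^{(h)}\|^2$.

Each $\mathcal L_S$ is unchanged when $\theta^{(h)}$ is multiplied by $\tau>0$ and $W^{(h+1)}$ is divided by $\tau$. So the terms of first order in $\eta$ cancel in the increment of $\|\theta^{(h)}\|^2-\|W^{(h+1)}\|^2$. That increment is thus at least $\eta^2(\|G^{(h)}\|^2-\|G^{(h+1)}\|^2)$.

As $\theta_0$ and $\theta_k$ are bounded, $X_h\le X_{h+1}+C$. With Step 2,
$$\mu^2Q_k\le\sum_hX_h\le C+\ell\beta Q_k=C+\tfrac12\mu^2Q_k,$$
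which bounds $Q_k$.

Finally, suppose that a bounded run has no pattern-stationary limit point. Its limit set then has a compact neighborhood without such points, and this neighborhood contains a tail of the run. If $\eta_k\to0$, the bound just proved applies to a late enough tail and gives $\sum\eta_k^2<\infty$. ∎

## Appendix B. Proofs of Theorem 3.3 and Proposition 4.1

We separate the motion along the kinks from the motion across them, as in the analysis of active manifolds [8]. Constants $c,C$, and those implicit in $\asymp$ and $O(\cdot)$, depend only on the data and $\theta^*$. Constants $c',C'$ may also depend on $\varepsilon$ and on the number $M_0$ below. We choose $\delta$ first, then $M_0$, and finally $\mathcal N$ and $\eta_*\le1$.

**Local geometry.** Decompose $w_j=u_j+b_j$ and $g_j=p_j+q_j$, where $u_j,p_j\in F_j$ and $b_j,q_j\in F_j^\perp$. For unpinned neurons, $b_j=q_j=0$. With $B=3+\max_j|D_j(\theta^*)|$, put
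$$e_j=a_ju_j-a_j^*w_j^*,\qquad\xi_j=\|b_j\|\|u_j\|,\qquad z=\sum_j|a_j|\|b_j\|,\qquad E_j=D_j+B.$$
We write $e,p,b$ for the stacked vectors. For small $\delta$, let
$$\mathcal U=\{\theta:\ \|e\|\le\delta,\ \text{and }a_ja_j^*>0,\ \xi_j\le\delta,\ E_j\ge1\text{ for all }j\}.$$

On $\mathcal U$ we have $|a_j|\|u_j\|\asymp1$, and hence $\|b_j\|\le C\delta|a_j|$. Then $E_j\ge1$ gives $a_j^2/2\le Ca_j^{-2}+B$. It follows that
$$|a_j|\le C,\qquad z\le C\delta,\qquad\|u_j\|^2\asymp\|w_j\|^2\asymp a_j^{-2}\asymp E_j .$$

The gates with $i\notin Z_j$ are those of $\theta^*$, so $r=r^*+Ae+O(z)$. Also $p=A^Tr/n$, and condition 2 of Definition 3.2 gives $A^Tr^*=0$. Thus
$$p=He+O(z),\qquad H=A^TA/n\succ0. \tag{B.1}$$
Condition 2 also gives $g_j=\hat g_j+O(\delta)$, where
$$\hat g_j=\frac1n\sum_{i\in Z_j}(\mathbf 1_{b_j\cdot x_i>0}-s_{ij})\,r_i^*x_i\in F_j^\perp .$$
The inputs in this sum are independent, $0<s_{ij}<1$, and $a_jr_i^*>0$. So every pinned neuron satisfies
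$$c\le\|q_j\|\le\|g_j\|\le C,\qquad a_j\,b_j\cdot q_j\ge c|a_j|\|b_j\|. \tag{B.2}$$

Similarly, $r^*\cdot(r-r^*)/n=\sum_ja_jb_j\cdot\hat g_j\asymp z$. Expanding the square gives
$$\mathcal L(\theta)-\mathcal L(\theta^*)\asymp z+\|e\|^2. \tag{B.3}$$
In particular, $\theta^*$ is a local minimizer. Gradient flow, in the sense of Appendix A, conserves each $E_j$ and does not increase the loss. By (B.3), it stays in a bounded part of $\mathcal U$ when started near $\theta^*$.

Let $P$ be block diagonal, with block $P_j=a_j^2I+u_ju_j^T$ on $F_j$, and let $\Lambda=\|P^{1/2}HP^{1/2}\|$. Let $V$ be the matrix whose $j$th column is $A(0,\dots,u_j,\dots,0)$. The Jacobian of $r$ equals $V+O(1)$ in the outer weights and is $O(1)$ in the inner weights. The residual term of the Hessian is $O(1)$, and $APA^T=VV^T+O(1)$. Moreover, $\lambda\ge\partial_{a_j}^2\mathcal L\ge c\|u_j\|^2$. Therefore
$$\lambda\asymp\Lambda\asymp\max_jE_j,\qquad|\lambda-\Lambda|\le C\sqrt\lambda. \tag{B.4}$$

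**The induction.** Take $\mathcal N\subset\mathcal U$ so small that $2\le E_j\le2B$ on $\mathcal N$. We prove that, for all $k\le K$,
$$\theta_k\in\mathcal U,\qquad \frac{R_k}{M_0}\le E_j\le M_0R_k\ \ (j\text{ pinned}),\qquad E_j\le M_0\ \ (j\text{ unpinned}). \tag{B.5}$$
This holds at $k=0$ if $M_0\ge2B+1$. Assume it up to some $k<K$. By (B.4), for $l\le k$ and small $\eta_*$,
$$\eta_l\Lambda(\theta_l)\le2-\varepsilon/2,\qquad\eta_l\|u_j\|^2\le C,\qquad\eta_l\le C'/R_l .$$
In Steps 1 and 2 we consider one such $l$ and omit it from the notation. The outer weights keep their signs, because
$$|a_j^+-a_j|\le C\eta(\delta\|u_j\|+\|b_j\|)\le C\delta|a_j|.$$

**Step 1: motion across the kinks.** For a pinned neuron, (B.2) gives
$$\|b_j^+\|^2\le\|b_j\|^2-2c\eta|a_j|\|b_j\|+C\eta^2a_j^2 .$$
If $\|b_j\|$ exceeds a large fixed multiple of $\eta|a_j|$, this implies $\|b_j^+\|\le\|b_j\|-c\eta|a_j|/2$. Otherwise $\|b_j^+\|\le C\eta|a_j|$. Since $\|u_j^+\|\le\|u_j\|+C\delta\eta|a_j|$ and $|a_j|\|u_j\|\asymp1$, we obtain
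$$\xi_j^+\le\max\{\xi_j-c\eta,\ C\eta\}. \tag{B.6}$$
Either $\xi_j^+\le\xi_j-c\eta$, or both $\xi_j$ and $\xi_j^+$ are $O(\eta)$. In both cases
$$(\xi_j^+)^3\le\xi_j^3-c\eta\xi_j^2+C\eta^3. \tag{B.7}$$

**Step 2: motion along the kinks.** Put $\gamma_j=w_j\cdot g_j=u_j\cdot p_j+b_j\cdot q_j$. From (2.1),
$$e_j^+=e_j-\eta\big[P_jp_j+(b_j\cdot q_j)u_j-\eta\gamma_ja_jp_j\big].$$
Let $h=P^{1/2}He$. By (B.5), $\|P\|\le C'R$ and $z\le C'R^{-1/2}\|b\|$. Hence (B.1) gives
$$\|P^{1/2}p-h\|\le C'\|b\|,\qquad|\gamma_j|\le\|h\|+C'\|b\|. \tag{B.8}$$
Using $\|P_j^{-1/2}u_j\|\le1$ and $\|P_j^{-1/2}\|\le|a_j|^{-1}$, we may therefore write
$$e^+=e-\eta P^{1/2}(h+\omega),\qquad\|\omega\|\le C\eta\|h\|+C'\|b\|.$$

Let $\Phi=\frac12e^THe$. Since $\eta\Lambda\le2-\varepsilon/2$,
$$\Phi^+\le\Phi-\eta\,h\cdot(h+\omega)+\eta(1-\tfrac\varepsilon4)\|h+\omega\|^2\le\Phi-\tfrac\varepsilon4\eta\|h\|^2+\eta\|h\|\|\omega\|+\eta\|\omega\|^2 .$$
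For small $\eta_*$, Young's inequality gives
$$\Phi^+\le\Phi-\tfrac\varepsilon8\eta\|h\|^2+C'\eta\|b\|^2. \tag{B.9}$$
By (B.5), $\|h\|^2\ge c'\Phi/R$ and $\|b\|^2\le C'\sum_j\xi_j^2/R$. Thus
$$\Phi^+\le\Big(1-\frac{c'\eta}R\Big)\Phi+\frac{C'\eta}R\max_j\xi_j^2. \tag{B.10}$$

Let $\bar\xi$ be the largest of $C\eta_0$ and the initial values of the $\xi_j$. Up to time $k+1$, (B.6) and (B.10) give $\xi_j\le\bar\xi$ and $\Phi\le\max\{\Phi_0,C'\bar\xi^2\}$. Shrinking $\mathcal N$ and $\eta_*$ makes these bounds arbitrarily small. In particular, $\xi_j\le\delta$ and $\|e\|\le\delta$ at time $k+1$.

**Step 3: the accumulated error.** If $\kappa_l\ge0$ is nonincreasing and $\Psi_l\ge0$, then $\sum_l\kappa_l(\Psi_l-\Psi_{l+1})\le\kappa_0\Psi_0$. Apply this to (B.7) with $\kappa_l=\eta_l/R_l$:
$$\sum_{l\le k}\eta_l^2\|b\|^2\le C'\Big(\eta_0+\sum_{l\le k}\frac{\eta_l^4}{R_l}\Big).$$
We have $\eta_l^2=R_{l+1}^2-R_l^2$, $R_{l+1}\le2R_l$, and $\eta_l^2\le C'\sqrt{\eta_0}\,R_l^{-3/2}$. Consequently
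$$\sum_{l\le k}\frac{\eta_l^4}{R_l}\le C'\sqrt{\eta_0}\sum_l\frac{R_{l+1}-R_l}{R_{l+1}^{3/2}}\le C'\sqrt{\eta_0}.$$
Now apply the same summation to (B.9) with $\kappa_l=\eta_l$, and use (B.8). For small $\eta_*$,
$$\sum_{l\le k}\eta_l^2\big(\gamma_j^2+\|P^{1/2}p\|^2\big)\le C'\sqrt{\eta_0}\le1. \tag{B.11}$$

**Step 4: the imbalance.** For an unpinned neuron, (2.2) gives $|E_j^+-E_j|\le\eta^2\|P_j^{1/2}p_j\|^2$. By (B.11), $1\le E_j\le2B+1$ at time $k+1$.

For a pinned neuron, define
$$Y_0=E_j(\theta_0),\qquad Y_{l+1}=Y_l+\eta_l^2a_j^2\|g_j\|^2,$$
with the last term evaluated at $\theta_l$. By (2.2) and (B.11),
$$1\le Y_l/2\le Y_l-1\le E_j(\theta_l)\le Y_l\qquad(l\le k+1).$$
Then (B.2) gives $Y_{l+1}-Y_l\asymp\eta_l^2/Y_l$, and so $Y_{l+1}^2-Y_l^2\asymp\eta_l^2$. It follows that $E_j(\theta_{k+1})\asymp R_{k+1}$.

The constants in this last comparison do not depend on $M_0$. We can therefore fix $M_0$ in advance so that (B.5) holds at time $k+1$. This closes the induction.

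The bounds (3.1) follow from (B.4) and (B.5). The bound on the loss follows from (B.3) and Step 2.

Finally, suppose $K=\infty$, $\eta_k\to0$ and $\sum\eta_k=\infty$. Then (B.6) gives $\xi_j\to0$. Since $R_k^2\le1+\sum_{l<k}\eta_l$, we also have $\sum\eta_k/R_k=\infty$, and (B.10) gives $\Phi\to0$. Hence $a_jw_j\to a_j^*w_j^*$. ∎

**Proof of Proposition 4.1.** Now each $E_j$ is constant, so the parameters and the sharpness are bounded while the iterates lie in $\mathcal U$. Steps 1 and 2 apply with $R=1$.

By (2.2), the rescaling factor is $1+O(\eta^2)$. The rescaling leaves $e$ unchanged and multiplies $\xi_j$ by $1+O(\eta^2)$. So (B.6) and (B.10) remain valid with adjusted constants, and they keep the iterates in $\mathcal U$. If $\eta_k\to0$ and $\sum\eta_k=\infty$, they give $a_jw_j\to a_j^*w_j^*$. Since $D_j$ and the sign of $a_j$ are fixed, the parameters converge. ∎

## Appendix C. Proof of Theorem 5.2

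For $a>0$, write $v=aw=\nu\hat w$ with $\|\hat w\|=1$, and let $\vartheta$ be the angle between $v$ and $\mathbf e_1$. Identify a pattern with the set $S$ of active points, and put
$$g_S(v)=\frac1n\sum_{i\in S}(v\cdot x_i-y_i)x_i,\qquad G_S=\frac1n\sum_{i\in S}x_ix_i^T .$$
For $S=\{i:v\cdot x_i>0\}$ we write $g(v)$ and $G(v)$. Then $g(v)$ is the vector in (2.1).

**Step 1: the population gradient.** The Gaussian identity
$$\mathbb E[\mathbf 1_{v\cdot x>0}\,\phi(\mathbf e_1\cdot x)\,x]=\frac{(\pi-\vartheta)\mathbf e_1+\sin\vartheta\,\hat w}{2\pi}$$
of [20] gives
$$\Gamma(v):=\mathbb E\,g(v)=\frac v2-\frac{(\pi-\vartheta)\mathbf e_1+(\sin\vartheta-1)\hat w}{2\pi}.$$
Let $\perp$ denote projection orthogonal to $\hat w$. Then
$$\hat w\cdot\Gamma=\frac{\nu-\psi(\vartheta)}2,\qquad\mathbf e_1\cdot\Gamma_\perp=-\frac{(\pi-\vartheta)\sin^2\vartheta}{2\pi},\qquad\psi(\vartheta)=\frac{(\pi-\vartheta)\cos\vartheta+\sin\vartheta-1}\pi .$$
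On $[0,\pi/2]$, the function $\psi$ decreases strictly from $\kappa=1-1/\pi$ to $0$.

Choose $\vartheta_1\in(\vartheta_0,\pi/2)$, $0<\nu_-<\min\{\nu_0,\psi(\vartheta_1)\}$ and $\nu_+>\max\{\nu_0,1\}$. Let
$$\mathcal K=\{v:\ \nu_-\le\nu\le\nu_+,\ \vartheta\le\vartheta_1\}.$$
The field $-\Gamma$ points strictly inward on each of the three faces of $\mathcal K$. Its only zero in $\mathcal K$ is $v^\circ=\kappa\mathbf e_1$. Since $(\pi-\vartheta)\mathbf e_1+\sin\vartheta\,\hat w=\pi\mathbf e_1+O(\vartheta^2)$, the Jacobian of $\Gamma$ there is
$$J=\tfrac12\operatorname{diag}(1,\kappa^{-1},\dots,\kappa^{-1}).$$
In particular, $\|\Gamma(v)\|\ge c\|v-v^\circ\|$ on $\mathcal K$.

**Step 2: pattern-stationary points are unlikely.** We use the following standard fact. Indicators of half-spaces, multiplied by a fixed square-integrable function, form a Donsker class [21, Theorems 2.5.2 and 2.6.7, Lemma 2.6.18]. The associated empirical process is thus uniformly bounded in probability and asymptotically equicontinuous in $L^2$.

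Almost surely, every pattern compatible with a vector $v\ne0$ differs from $\{i:v\cdot x_i>0\}$ in at most $d-1$ points. Their contribution is $O_P(n^{-1}\log n)$. Therefore, uniformly over $v\in\mathcal K$ and compatible $S$,
$$g_S(v)=\Gamma(v)+O_P(n^{-1/2}),\qquad G_S=\tfrac12I+o_P(1). \tag{C.1}$$
Given $\beta>0$, there is thus a $T$ such that, with probability at least $1-\beta-o(1)$, all compatible zeros of the $g_S$ in $\mathcal K$ lie in
$$\mathcal B_n=\{v:\|v-v^\circ\|\le T/\sqrt n\}.$$

Condition on the inputs, on the event that all these $G_S$ are invertible. Let $\bar g_S$ and $\bar g$ be $g_S$ and $g$ with the label noise removed. The only zero of $g_S$ is the least squares solution on $S$. It is Gaussian with covariance $\sigma^2G_S^{-1}/n$, and its density at $v$ is
$$\Big(\frac n{2\pi\sigma^2}\Big)^{d/2}\sqrt{\det G_S}\,\exp\Big(-\frac{n\,\bar g_S(v)^TG_S^{-1}\bar g_S(v)}{2\sigma^2}\Big).$$
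The cones $\{v:S\text{ is compatible with }v\}$ partition $\mathbb R^d$ up to null sets. A union bound over $S$ shows that the conditional probability of a compatible zero in $\mathcal B_n$ is at most
$$\int_{\mathcal B_n}\Big(\frac n{2\pi\sigma^2}\Big)^{d/2}\sqrt{\det G(v)}\,\exp\Big(-\frac{n\,\bar g(v)^TG(v)^{-1}\bar g(v)}{2\sigma^2}\Big)\,dv. \tag{C.2}$$

The summands of $\bar g(v)$ have mean $\Gamma(v)$ and are $L^2$-continuous at $v^\circ$. Asymptotic equicontinuity gives, uniformly for $\|s\|\le T$,
$$\sqrt n\,\bar g(v^\circ+s/\sqrt n)=\Xi_n+Js+o_P(1),\qquad\Xi_n=\sqrt n\,\bar g(v^\circ)=O_P(1).$$
Hence (C.2) is at most
$$o_P(1)+(4\pi\sigma^2)^{-d/2}\int_{\mathbb R^d}e^{-\|\Xi_n+Js\|^2/\sigma^2}ds=o_P(1)+\frac{2^{-d}}{\det J}=o_P(1)+\kappa^{d-1}.$$
Conditional probabilities are bounded by one, so we may take expectations and then let $\beta\to0$. With (C.1), we conclude that the following hold with probability at least $1-\kappa^{d-1}-o(1)$:

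- No $g_S$ has a compatible zero in $\mathcal K$. In particular, $\|g\|\ge\mu>0$ on $\mathcal K$.
- In a fixed neighborhood of each face of $\mathcal K$, the inward component of $-g$ is bounded below by a positive constant.

Fix such a sample. From now on, constants may depend on it and on $\theta_0$ and $\varepsilon$, but not on the schedule.

**Step 3: the run stays in $\mathcal K$.** Put
$$W=\|w\|^2,\qquad D=W-a^2,\qquad E=D+|D_0|+1,\qquad\rho=\hat w\cdot g.$$
We show by induction that, up to time $K$,
$$a>0,\qquad v\in\mathcal K,\qquad D\ge-|D_0|,\qquad W|\rho|\le C_1,$$
for a suitable constant $C_1$. The first three conditions imply $W\asymp a^{-2}\asymp E\ge1$. The third is preserved because (2.2) gives $D^+\ge(1-\eta^2\|g\|^2)D$.

We have $\rho=A_1(\hat w)\nu-A_2(\hat w)$, where
$$A_1=\frac1n\sum_i\phi(\hat w\cdot x_i)^2,\qquad A_2=\frac1n\sum_iy_i\phi(\hat w\cdot x_i)$$
are Lipschitz functions of $\hat w$. The inward conditions at $\nu_\pm$ give $A_1\ge c$. Since $\partial_a^2\mathcal L=A_1W$, we have $A_1W\le\lambda\le CW$. Before time $K$, therefore, $\eta A_1W\le2-\varepsilon$. Expanding (2.1),
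$$\hat w^+=\hat w-\frac{\eta\nu}Wg_\perp+O\Big(\frac{\eta^2}{W^2}\Big),\qquad a^+\|w^+\|=\nu-\eta(W+a^2)\rho+O(\eta^2),\qquad W^+=W+O(\eta). \tag{C.3}$$

As $W|\rho|\le C_1$, the step changes $\nu$ and $\hat w$ by $O(\eta)$, and $a^+>0$. Near each face of $\mathcal K$, the inward first-order term in (C.3) dominates its remainder. Hence $v^+\in\mathcal K$ if $\eta_*$ is small.

Moreover, (C.3) gives $\rho^+=(1-\eta A_1W)\rho+O(\eta/W)$, so
$$|\rho^+|\le(1-c\eta W)|\rho|+C\eta/W, \tag{C.4}$$
with constants independent of $C_1$. It follows that
$$W^+|\rho^+|\le(1-c\eta W+C\eta/W)\,W|\rho|+C\eta .$$
When $W$ exceeds a fixed constant, the right-hand side is at most $\max\{W|\rho|,C\}$. For smaller $W$, the quantity $W^+|\rho^+|$ is bounded outright. Choosing $C_1$ large and then $\eta_*$ small closes the induction.

**Step 4: growth.** Since $\|\theta\|^2\asymp\lambda\asymp E$, it remains to show that $E_k\asymp R_k$ for $k\le K$. By (2.2), $E^+\le E+C\eta^2/E$. Squaring and summing gives $E_k\le CR_k$.

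For the lower bound, (C.4) and convexity give
$$(\rho^+)^2\le(1-c\eta W)\rho^2+C\eta/W^3 .$$
Multiply by the nonincreasing steps and sum. For $k_0\le k\le K$,
$$\sum_{l=k_0}^{k-1}\eta_l^2W_l\rho_l^2\le C\eta_0+C\sum_{l=k_0}^{k-1}\frac{\eta_l^2}{E_l^3}.$$
Now $(w\cdot g)^2=W\rho^2$ and $\|g\|\ge\mu$. For small $\eta_*$, (2.2) therefore yields
$$E_k\ge E_{k_0}-1+\sum_{l=k_0}^{k-1}\eta_l^2\Big(\frac c{E_l}-\frac C{E_l^3}\Big). \tag{C.5}$$
Choose $E_*\ge1$ so that the bracket is at least $c/(2E_l)$ whenever $E_l\ge E_*$. Let $k_0$ be the first time at which $E\ge E_*+1$, or $\infty$ if there is none.

The set $\{\theta:a>0,\ aw\in\mathcal K,\ 1\le E\le E_*+1\}$ is compact and contains no pattern-stationary point. By Theorem 3.1, for small $\eta_*$ we have $R_k\le C$ for all $k\le\min\{k_0,K\}$. So $E_k\ge1\ge cR_k$ at these times.

For $k_0\le k\le K$, induction in (C.5) gives $E_k\ge E_*$. Together with $E_l\le CR_l$, it then gives
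$$E_k\ge1+c\sum_{l=k_0}^{k-1}\frac{\eta_l^2}{R_l}\ge1+c(R_k-R_{k_0}).$$
Since $R_{k_0}\le C$, we obtain $E_k\ge cR_k$ after decreasing $c$. ∎

## References

[1] M. Ainsworth and Y. Shin, *Plateau phenomenon in gradient descent training of ReLU networks: explanation, quantification, and avoidance*, SIAM J. Sci. Comput., 43 (2021).

[2] S. Arora, Z. Li and A. Panigrahi, *Understanding gradient descent on the edge of stability in deep learning*, ICML, 2022.

[3] M. Benaïm, J. Hofbauer and S. Sorin, *Stochastic approximations and differential inclusions*, SIAM J. Control Optim., 44 (2005).

[4] J. Bolte and E. Pauwels, *Conservative set valued fields, automatic differentiation, stochastic gradient methods and deep learning*, Math. Program., 188 (2021).

[5] J. Bolte, E. Pauwels and R. Ríos-Zertuche, *Long term dynamics of the subgradient method for Lipschitz path differentiable functions*, J. Eur. Math. Soc., 26 (2024).

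[6] J. Cohen, S. Kaur, Y. Li, J. Z. Kolter and A. Talwalkar, *Gradient descent on neural networks typically occurs at the edge of stability*, ICLR, 2021.

[7] A. Damian, E. Nichani and J. D. Lee, *Self-stabilization: the implicit bias of gradient descent at the edge of stability*, ICLR, 2023.

[8] D. Davis, D. Drusvyatskiy and L. Jiang, *Active manifolds, stratifications, and convergence to local minima in nonsmooth optimization*, arXiv:2108.11832.

[9] D. Davis, D. Drusvyatskiy, S. Kakade and J. D. Lee, *Stochastic subgradient method converges on tame functions*, Found. Comput. Math., 20 (2020).

[10] S. S. Du, W. Hu and J. D. Lee, *Algorithmic regularization in learning deep homogeneous models: layers are automatically balanced*, NeurIPS, 2018.

[11] S. Eberle, A. Jentzen, A. Riekert and G. Weiss, *Normalized gradient flow optimization in the training of ReLU artificial neural networks*, arXiv:2207.06246.

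[12] D. Gallon, A. Jentzen and F. Lindner, *Blow up phenomena for gradient descent optimization methods in the training of artificial neural networks*, arXiv:2211.15641.

[13] C. Josz, *Global convergence of the gradient method for functions definable in o-minimal structures*, Math. Program., 202 (2023).

[14] C. Josz and L. Lai, *Sufficient conditions for instability of the subgradient method with constant step size*, SIAM J. Optim., 34 (2024).

[15] D. Kunin, J. Sagastuy-Brena, S. Ganguli, D. L. K. Yamins and H. Tanaka, *Neural mechanics: symmetry and broken conservation laws in deep learning dynamics*, ICLR, 2021.

[16] T. Laurent and J. von Brecht, *The multilinear structure of ReLU networks*, ICML, 2018.

[17] Q.-T. Le, E. Riccietti and R. Gribonval, *Does a sparse ReLU network training problem always admit an optimum?*, NeurIPS, 2023.

[18] K. Lyu and J. Li, *Gradient descent maximizes the margin of homogeneous neural networks*, ICLR, 2020.

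[19] Q. Nguyen, R. Yadav, P. Mody and M. Schmidt, *A minimal ReLU classifier on non-linearly separable data: convergence and implicit bias at and beyond the edge of stability*, arXiv:2610.23007.

[20] Y. Tian, *An analytical formula of population gradient for two-layered ReLU network and its applications in convergence and critical point analysis*, ICML, 2017.

[21] A. W. van der Vaart and J. A. Wellner, *Weak Convergence and Empirical Processes*, Springer, 1996.
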